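\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Amazons is PSPACE-complete: A Proof with One Gadget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Amazons is a board game in which every move burns a square and a player who cannot move loses. In 2005 Hearn, and independently Furtak, Kiyomi, Uno, and Buro, proved that deciding the winner of an $n\times n$ position, with any number of amazons, is PSPACE-complete.

We give a simpler proof of this theorem, directly from quantified Boolean formulas. The position consists of disconnected gadgets of a single kind, together with one corridor of spare moves. There are no wires or crossovers, and no hardness result for a planar problem is used. The gadgets are linked only by having corridors of equal length.

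Like Hearn's, our reduction uses polynomially many amazons.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Amazons, a game due to Walter Zamkauskas, tends to break up into separate regions as it is played. Buro \cite{Buro} proved that finding the winner is NP-equivalent once the two colors have been separated from each other. Hearn \cite{Hearn05} proved the general problem PSPACE-complete by building a circuit from wire, turn, split, variable, \textsc{And}, \textsc{Or}, crossover, and victory gadgets. A later version \cite{Hearn09} obtains the crossings from the theory of constraint logic. Furtak, Kiyomi, Uno, and Buro \cite{FKUB} independently gave two reductions, from Hex and from Geography; the second needs only one amazon of each color.

All of these proofs draw a circuit or a graph on the board. We draw neither. The players compete for corridors, longest first, and they make their choices when corridors in different parts of the board are tied in length. The winning player is always greedy, so one counting argument covers all of the opponent's deviations. The only result we quote is the PSPACE-completeness of quantified Boolean formulas.

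Several ingredients are borrowed. A contested corridor behaves much like a \emph{switch}, and playing the largest switch first is a standard rule of combinatorial game theory \cite{WW}. Hardness for sums of small games goes back to Morris \cite{Morris} and Yedwab \cite{Yedwab}. Wolfe's application of this to Go endgames \cite{Wolfe}, where the sizes of the stakes govern the order of play, is the closest precedent for our method. Those proofs pass through a number-partition game, which we do not need. Our winning condition is that of the Box game of Chv\'atal and Erd\H{o}s \cite{CE}, with a restriction on the order of play; Bagan et al.\ \cite{Poset} study such restrictions in general. From Hearn \cite{Hearn05} we keep the local contest between one amazon of each color, and the private supply of Black moves that sets the threshold for victory.

\paragraph{Amazons Rules.}
Each square of an $n\times n$ board is empty, burned, or occupied by a White or Black \emph{amazon}. The players alternate, with White first. A move has two parts. One of the player's amazons travels a positive distance along a row, column, or diagonal, over and onto empty squares. From there it shoots an \emph{arrow}, which travels in the same way and burns the square where it lands. The square just vacated counts as empty. A player with no legal move loses. The problem is to decide whether White wins from a position given square by square.

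Every move reduces the number of empty squares by one, and the loser makes at most half of all the moves. Thus \emph{if the game can last at most $L$ moves, a player who can provide himself with more than $L/2$ moves wins.} Two squares are \emph{adjacent} if they share a side or a corner. An amazon \emph{walks} along a path of empty squares by repeatedly stepping to the next square and burning the one it left. This provides one move per square.

\section{PSPACE-completeness}

\paragraph{Formula Game.}
Let $\Phi=Q_1x_1\cdots Q_kx_k\,F$, where each $Q_i$ is $\exists$ or $\forall$ and $F$ is a CNF formula in $x_1,\dots,x_k$. Deciding whether $\Phi$ is true is PSPACE-complete \cite{SM,GJ}. In the \emph{formula game} the variables receive values in order, the existential ones from White and the universal ones from Black. If $\Phi$ is true, White has a strategy that makes $F$ true; otherwise Black has one that makes $F$ false.

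Our gadget is a \emph{comb}, made of a \emph{spine} and some \emph{teeth} (Figure~\ref{fig:comb}). The players take turns claiming teeth, longest first. White aims to claim a tooth on every comb, and Black aims to claim all the teeth on some comb. We first list the teeth, and then place them on the board.

\paragraph{Logic.}
There is one comb for each of the $2k$ literals, one for each clause, and one spare comb. Let $b$ be the number of combs. The teeth come in \emph{rounds}, each with a \emph{leader}, in the following order.
\begin{enumerate}
\item \emph{Assignment.} For $i=1,\dots,k$, a round with one tooth on $x_i$ and one on $\neg x_i$. White leads if $Q_i=\exists$, and Black leads otherwise.
\item \emph{Challenge.} For every two distinct clauses, a round with one tooth on each. Black leads.
\item \emph{Reply.} For every literal $u$, a round with one tooth on $u$ and one on each clause containing $u$. White leads.
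\end{enumerate}
Note that each literal comb has exactly two teeth.

A \emph{padding round} is a single tooth on the spare comb. Put one at the beginning of the list and one at the end. Insert others as needed so that, when the teeth are numbered $1,\dots,N$ round by round, the rounds led by White start at odd numbers and those led by Black start at even numbers. Thus a round that starts with tooth $t$ is led by the player who makes move $t$ of the game.

Let $M=6Nb$. Give every tooth in the $r$th round from the end the \emph{value} $rM$, and write $v_1\ge\dots\ge v_N=M$ for the values of the teeth. Put
\[
S_{\mathrm W}=\sum_{t\text{ odd}}v_t,\qquad
S_{\mathrm B}=\sum_{t\text{ even}}v_t,\qquad
H=S_{\mathrm W}+M,\qquad
R=H-S_{\mathrm B}-3N.
\]
Since $S_{\mathrm W}\ge S_{\mathrm B}$, we have $R>0$.

\paragraph{Combs.}

\newcommand{\cell}[2]{\filldraw[fill=white,draw=black] (#1,#2) rectangle ++(1,1);}
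\newcommand{\whiteamazon}[2]{\filldraw[fill=white,draw=black,thick] (#1+0.5,#2+0.5) circle (0.32);}
\newcommand{\blackamazon}[2]{\fill[black] (#1+0.5,#2+0.5) circle (0.35);}
\newcommand{\shot}[2]{\filldraw[fill=black!35,draw=black] (#1,#2) rectangle ++(1,1);
  \node at (#1+0.5,#2+0.5) {$\times$};}
\newcommand{\combboard}{%
  \fill[black!35] (0,-1) rectangle (14,8);
  \foreach \x in {1,...,12} {\cell{\x}{0}}
  \foreach \y in {1,...,5} {\cell{2+\y}{\y}\cell{7+\y}{\y}}
  \cell{2}{2}\cell{7}{2}\cell{6}{6}\cell{11}{6}}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.44]
\combboard
\whiteamazon{2}{2}\whiteamazon{7}{2}\blackamazon{6}{6}\blackamazon{11}{6}
\end{tikzpicture}
\hspace{1cm}
\begin{tikzpicture}[scale=0.44]
\combboard
\whiteamazon{3}{1}\shot{6}{4}\blackamazon{6}{6}
\whiteamazon{7}{2}\shot{8}{1}\blackamazon{12}{5}
\end{tikzpicture}
\caption{\label{fig:comb}
A comb with two teeth, much shortened; gray squares are burned. On the right, White has claimed the first tooth and Black the second.}
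\end{figure}

Number the combs $j=0,\dots,b-1$. The spine of comb $j$ consists of the $6N$ empty squares $(x,0)$ with $7Nj<x\le 7Nj+6N$. If tooth $t$ is on comb $j$ and has value $v$, it consists of the empty squares
\[
s_i=(7Nj+5t+i,\;1+i),\qquad i=0,\dots,v+1.
\]
Call $s_0$ its \emph{root} and $s_{v+1}$ its \emph{tip}. The tooth has a White amazon at $s_0+(-1,1)$ and a Black amazon at $s_{v+1}+(-1,1)$; these two squares are the amazons' \emph{homes}. Black also has a \emph{reserve}: an amazon at $(0,-2)$ with empty squares $(1,-2),\dots,(R,-2)$ to walk along. Take the smallest square board containing all this, and burn every other square. The number of empty squares is
\[
(S_{\mathrm W}+S_{\mathrm B}+2N)+M+R=2H-N,
\]
so \emph{a player who can provide himself with $H$ moves wins.}

The adjacencies are easily listed. A White home is adjacent only to its root, and a Black home only to its tip. A tooth touches its spine only at the root. Different teeth, homes included, are never adjacent, because their values of $x-y$ differ by at least $3$. Different combs and the reserve are disconnected from one another.

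White \emph{claims} a tooth of value $v$ by moving its White amazon from home to the root and shooting $s_v$. Black claims it by moving its Black amazon from home to the tip and shooting the root.

From now on we take the side of one player $P$, and let the opponent play arbitrarily. A tooth is \emph{open} if $P$'s amazon is at home and $P$'s claim is unobstructed, and \emph{closed} otherwise. Initially all teeth are open.

\begin{lem}
\label{lem:tooth}
Any move closes at most one tooth. A tooth of value $v$ claimed by $P$ provides him with at least $v$ moves, counting the claim, whatever the opponent does.
\end{lem}

\begin{proof}
A move closes a tooth only if the amazon or its arrow lands on that tooth, or if $P$'s amazon leaves that tooth's home. The two landing squares are joined by a straight unburned line. They cannot lie on different teeth, since the line would then stay above row $0$, where the teeth are disconnected. This proves the first statement for all moves except those of $P$ from a home. Such a move ends on its own tooth, where the same argument applies, or else passes diagonally through the root onto the spine. In that case the amazon is one column to the right of the root, and so is adjacent to no other root and cannot shoot into another tooth.

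After a White claim, the empty squares $s_1,\dots,s_{v-1}$ are enclosed between the amazon and its arrow. After a Black claim, the same is true of $s_1,\dots,s_v$. The claiming amazon can walk along these squares at any later time, and nothing else can enter them.
\end{proof}

\paragraph{Greedy Play.}
We say that $P$ is \emph{greedy} if on each turn he claims an open tooth of greatest value, until the first of his turns on which no tooth is open. The play before that turn is the \emph{opening}. (We may assume that the opponent does not run out of moves during it.) The opening is \emph{regular} if $P$ claims a tooth of value exactly $v_t$ on each of his moves $t\le N$, and makes no further claim. In a regular opening, $P$ claims exactly one tooth from each round of two teeth.

\begin{lem}
\label{lem:greedy}
Let $P$ be greedy. If the opening is not regular, then $P$ can win. If it is regular, then:
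\begin{enumerate}
\item[(a)] Just before $P$'s first claim in a round, none of its teeth is closed if he is the leader, and at most one is closed otherwise.
\item[(b)] Each of the first $N$ moves closes one tooth, and each tooth is closed by exactly one of them.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:tooth}, at most $t-1$ teeth are closed before move $t$. So on each of his moves $t\le N$, player $P$ claims a tooth of value at least $v_t$. All values are positive multiples of $M$, so in an irregular opening his claims are worth at least $M$ more than in a regular one. White then has at least $S_{\mathrm W}+M=H$ moves if he is $P$, and Black has at least $S_{\mathrm B}+M+R>H$ moves if he is $P$. Either way $P$ wins.

Suppose the opening is regular, and consider a round that starts with tooth $t$. When $P$ first claims a tooth of this round, the $t-1$ teeth of greater value are all closed, since he is greedy. This claim is move $t$ if he leads, and move $t+1$ otherwise. The bound on the number of closed teeth gives (a).

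After move $N$, all $N$ teeth are closed. Indeed, if that move is $P$'s, he greedily claims the unique tooth of least value; and if it is not, he finds nothing to claim on move $N+1$. So each of the first $N$ moves closes one tooth and reopens none, which gives (b).
\end{proof}

\paragraph{Winning.}
After a regular opening, the spines decide the game.

\begin{lem}
\label{lem:victory}
Let $P$ be greedy and the opening regular. If $P$ is White and has claimed a tooth on every comb, he can win. If $P$ is Black and has claimed all the teeth on some comb, he can win.
\end{lem}

\begin{proof}
Let $P$ be White. We show by induction that, throughout the first $N$ moves, the Black amazon of each open tooth is at home, and that of each closed tooth is cut off from the spine by an arrow. White's claims preserve this. A Black move must close a tooth, by Lemma~\ref{lem:greedy}(b), so it is made from the home of an open tooth. The amazon can only go to the tip. To close the tooth it must then burn one of $s_0,\dots,s_v$, cutting itself off.

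Thus after move $N$ the spines are empty and Black can never reach them. On each comb White picks one tooth he has claimed, and uses its amazon as follows. It moves to $s_{v-2}$, shoots $s_{v-1}$, and walks back to the root. This takes $v-1$ moves, as many as the walk in Lemma~\ref{lem:tooth}. It then steps down to the spine and shoots the root, moves to the second spine square from the left and shoots the first, and walks to the right end. This takes $6N$ more moves. White uses his other teeth as in Lemma~\ref{lem:tooth}. In all he has $S_{\mathrm W}+6Nb=H$ moves, and wins.

Now let $P$ be Black, and suppose he has claimed all the teeth on some comb. By Lemma~\ref{lem:greedy}(b), none of the first $N$ moves was a White move in this comb, since such a move would have had to close one of its teeth. So its spine is still empty, and all its roots are burned. These $6N$ squares stay empty forever, and the game lasts at most $2H-7N$ moves. Black has at least $S_{\mathrm B}+R=H-3N$ moves, which is more than half of that, and wins.
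\end{proof}

\begin{thm}
Amazons is PSPACE-complete.
\end{thm}

\begin{proof}
A game lasts at most $n^2$ moves, so depth-first search finds the winner in polynomial space. For hardness, note that $N$ and $b$ are polynomial in the length of $\Phi$, that every value is at most $NM$, and that $R\le(N^2+1)M$. The position can therefore be built in polynomial time.

Let $P$ be the winner of the formula game. We show that $P$ also wins the Amazons game. He plays greedily, following the instructions below whenever they name an open tooth of greatest value, and breaking ties arbitrarily otherwise. By Lemma~\ref{lem:greedy} we may assume that the opening is regular. Part (a) of that lemma then gives him a free first choice in every round he leads.

\emph{Suppose $P$ is White.} His first move claims a tooth on the spare comb. In each assignment round, regard the literal whose tooth he claims as true. He chooses in the existential rounds according to his strategy for the formula game, so the resulting assignment satisfies $F$. After the challenge rounds he has a tooth on every clause comb with at most one exception $C$, since he took a tooth from every pair. In the reply round of each false literal, he claims the tooth on that literal. If $C$ exists, it contains a true literal, and in the reply round of that literal he claims the tooth on $C$. He now has a tooth on every comb, and wins by Lemma~\ref{lem:victory}.

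\emph{Suppose $P$ is Black.} In each assignment round, regard the literal whose tooth he claims as false. He chooses in the universal rounds according to his strategy for the formula game, so the resulting assignment falsifies some clause $C$. He claims the tooth on $C$ in every challenge round that has one. Consider his first claim in the reply round of a literal $u$ of $C$. By Lemma~\ref{lem:greedy}(a), this round's tooth on $u$ or its tooth on $C$ is open. He claims the former if he can, and the latter otherwise. If he ever claims the former, he has both teeth on $u$, because $u$ is false. If he never does, he has all the teeth on $C$. In either case he wins by Lemma~\ref{lem:victory}.

Hence White wins the position iff $\Phi$ is true.
\end{proof}

\section{Conclusion}

We have proved Amazons PSPACE-complete without sending a signal across the board. The game is already hard on positions made of disconnected combs and one corridor, where the formula is recorded in the lengths of the teeth.

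The construction uses two amazons per tooth, so it does not reprove the stronger result of Furtak et al.\ \cite{FKUB} for one amazon of each color. On the other hand, the greedy argument uses very little about Amazons. It may be useful for other territorial games in which crossovers are hard to build.

\end{document}
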